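# A Short Proof of the Validity of the Approximate Sign Test in the Regression Discontinuity Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bugni and Canay (2021) test whether the density of a running variable is continuous at a cut-off by counting the treated units among the $q$ observations nearest to it. They establish the limiting size and power of this test both for fixed $q$ and for $q\to\infty$ with $q^{3/2}/n\to0$. This paper derives both sets of results from one elementary finite-sample inequality, which bounds the mean distance between the count and an exactly binomial variable. The proof needs no representation theorem for nearest neighbors, no smoothing of the data, no limit or tail bound for order statistics, and no Berry–Esseen or Hellinger estimate. It also covers a density that vanishes on one side of the cut-off.

KEYWORDS: Regression discontinuity design, sign tests, coupling, nearest neighbors, density.

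JEL classification codes: C12, C14.

## 1 Introduction

In a regression discontinuity design (RDD), a jump in the density of the running variable at the cut-off suggests that units have sorted themselves into treatment (Lee, 2008; McCrary, 2008). Bugni and Canay (2021), henceforth BC, look for such a jump by applying the two-sided sign test to $S_n$, the number of treated units among the $q$ observations nearest to the cut-off. Their Theorems 4.1 and 4.2 justify the test for fixed $q$, and their Theorem 4.3 does so for growing $q$.

This paper gives a short proof of all three theorems. We construct a binomial variable $S$, on the same probability space as the sample, such that

$$E|S_n-S|\le \epsilon q+K\frac{q^2}{n}.$$

If the density has one-sided limits at the cut-off, not both zero, then every $\epsilon>0$ admits a finite $K$. Hence, for fixed $q$, the integers $S_n$ and $S$ agree with probability tending to one. If the limits are approached at a Lipschitz rate, we can take $\epsilon=0$. Hence $S_n-S=o_p(\sqrt q)$ whenever $q^{3/2}/n\to0$. Everything else is a statement about the binomial distribution.

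The idea is to draw the distances to the cut-off first, and only then toss a coin for each observation to decide its side. The distances alone determine which observations are selected, so giving all the coins the same bias makes the count exactly binomial. This change alters a given coin with probability at most $\epsilon$ plus $K$ times the chance that a fresh observation falls closer to the cut-off. For the $j$th nearest observation, that chance averages at most $j/(n+1)$ by symmetry.

Earlier arguments condition on the distance to the $(q+1)$th nearest observation and apply the representation theorem of Kaufmann and Reiss (1992). That theorem requires continuously distributed distances, so BC first perturb the data. They then control the conditioning radius, which for large $q$ involves an exponential inequality from Reiss (1989), and they finish the large-$q$ case with two Berry–Esseen bounds. Six auxiliary lemmas support these steps. Bugni, Crippa and Restrepo (2026) use the same conditioning and perturbation for multivariate designs with fixed $q$. The closest recent work is Bugni, Canay and Kim (2026), who combine the Kaufmann–Reiss representation with tensorization of the Hellinger affinity and control of the radius. Their total variation bounds apply to general outcomes, which we do not treat. However, the binomial approximation can fail in total variation under the hypotheses of Theorem 4.3; see Remark 4.3. Firmin (2026) studies the same hypothesis with a different test, based on spacings.

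The devices we use are not new. Conditioning on all the distances goes back at least to Bhattacharya (1974), and Canay and Kamat (2018) applied induced order statistics to the RDD with fixed $q$. Coupling labels through common uniform variables is standard in nearest neighbor classification (Devroye, Györfi and Lugosi, 1996, Chapter 5). Measuring smoothness by the probability of a ball, instead of its radius, comes from Chaudhuri and Dasgupta (2014) and Döring, Györfi and Walk (2018). Györfi, Pestov, Walk and Weiss (2026, Section 4), among others, pair such a condition with the mean of a uniform order statistic. Our contribution is to observe that the assumptions of BC imply a condition of this kind at every distance, and that the resulting inequality yields all three theorems.

Sections 2 and 3 fix the notation and recall the test. Section 4 states the inequality and the theorems, which carry the same numbers as in BC, and Section 5 concludes. Two details of the original statements need attention: a constant that is off by a factor of two at certain levels $\alpha>1/2$ (Remark 3.1), and the meaning of a local alternative (Remark 4.4). The proofs are in the Appendix.

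## 2 Setup and notation

Let $Z_1,\dots,Z_n$ be i.i.d. copies of a real running variable $Z$ with distribution $P$. We place the cut-off at zero, so that a unit is treated when $Z\ge0$. Near zero, $Z$ has a density $f_Z$, whose right and left limits at zero we denote by $f^+$ and $f^-$. The testing problem is

$$H_0:f^+=f^-\quad\text{vs.}\quad H_1:f^+\ne f^-. \tag{1}$$

Define

$$m\equiv f^++f^-\quad\text{and}\quad \pi_f\equiv f^+/m .$$

We assume below that $m>0$, so $H_0$ says that $\pi_f=\frac12$. For $r>0$, let

$$G(r)\equiv P\{|Z|<r\}\quad\text{and}\quad \eta(r)\equiv P\{Z\ge0\mid |Z|=r\}. \tag{2}$$

Close to zero, $|Z|$ has density $h(r)\equiv f_Z(r)+f_Z(-r)$. We use a $[0,1]$-valued version of $\eta$ that equals $f_Z(r)/h(r)$ wherever $h(r)$ is defined and positive.

## 3 The approximate sign test

Fix $1\le q\le n$. Let $J$ be the set of indices of the $q$ smallest values among $|Z_1|,\dots,|Z_n|$, with ties resolved in favor of the lower index. The count and the test statistic are

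$$S_n\equiv\sum_{i\in J}I\{Z_i\ge0\}\quad\text{and}\quad T_q(S_n)\equiv\sqrt q\,\Big|\frac{S_n}{q}-\frac12\Big| .$$

Let $B\sim{\rm Bi}(q,\frac12)$ have distribution function $\Psi_q$. Given a level $\alpha\in(0,1)$, define the integer $b_q\in[0,q/2]$ and the critical value $c_q$ by

$$\Psi_q(b_q-1)\le\frac\alpha2<\Psi_q(b_q)\quad\text{and}\quad c_q\equiv\sqrt q\,\Big(\frac12-\frac{b_q}{q}\Big). \tag{3}$$

The test rejects with probability $\phi(S_n)$, where

$$\phi(s)\equiv I\{T_q(s)>c_q\}+a_q\,I\{T_q(s)=c_q\}\quad\text{and}\quad a_q\equiv\frac{\alpha-2\Psi_q(b_q-1)}{P\{T_q(B)=c_q\}} .$$

By (3) and the symmetry of $B$,

$$P\{T_q(B)>c_q\}=2\Psi_q(b_q-1)\le\alpha<\min\{2\Psi_q(b_q),1\}=P\{T_q(B)\ge c_q\}.$$

Therefore $a_q\in[0,1)$ and

$$E[\phi(B)]=2\Psi_q(b_q-1)+a_qP\{T_q(B)=c_q\}=\alpha. \tag{4}$$

**Remark 3.1.** If $b_q<q/2$, then $P\{T_q(B)=c_q\}=2^{1-q}\binom{q}{b_q}$, and $a_q$ is exactly the constant in BC. The remaining case, $b_q=q/2$, occurs only when $q$ is even and $\alpha\ge1-2^{-q}\binom{q}{q/2}\ge\frac12$. The points $b_q$ and $q-b_q$ then coincide, and the formula in BC gives $a_q/2$. With that constant, the proof of Theorem 4.2 goes through with $\alpha$ replaced in both conclusions by $\alpha/2+\Psi_q(b_q-1)\le\alpha$. For example, $q=2$ and $\alpha=3/4$ give $5/8$. The definition above is thus the one that makes Theorem 4.2 true for every $\alpha\in(0,1)$. The two definitions agree for all $q$ when $\alpha\le\frac12$, and for all large $q$ at any level. ∎

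## 4 Asymptotic framework and formal results

Our conditions are those of BC, except that we do not need $f_Z$ to be bounded.

**Assumption 4.1.** For some $\delta>0$, the restriction of $P$ to $(-\delta,\delta)$ has a Lebesgue density $f_Z$. We refer to the following conditions on it.

- (i) The limits $f^+$ and $f^-$ exist and are finite.
- (i′) Condition (i) holds, and there is $C_P\in(0,\infty)$ such that $|f_Z(r)-f^+|\le C_Pr$ and $|f_Z(-r)-f^-|\le C_Pr$ for all $r\in(0,\delta)$.
- (ii) $m=f^++f^->0$.

Nothing is assumed outside $(-\delta,\delta)$, where $P$ may have atoms. The following inequality serves both asymptotic frameworks.

**Proposition 4.1.** *Suppose Assumptions 4.1(i) and 4.1(ii) hold. For any $1\le q\le n$, the sample can be constructed jointly with a variable $S\sim{\rm Bi}(q,\pi_f)$ so that the following statements hold.*

*(a) For every $\epsilon>0$ there is $K<\infty$, depending only on $P$ and $\epsilon$, such that*

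$$E|S_n-S|\le\epsilon q+K\frac{q^2}{n}. \tag{5}$$

*(b) Under Assumption 4.1(i′), inequality (5) holds with $\epsilon=0$ and*

$$K=K_P\equiv\max\Big\{\frac{2}{m\delta},\frac{8C_P}{m^2}\Big\}.$$

**Remark 4.1.** No construction can improve on the order $q^2/n$ in part (b). Take $f_Z(z)=(1+z)/2$ on $(-1,1)$. Then $|Z|$ is uniform, its $j$th order statistic has mean $j/(n+1)$, and $\eta(r)=(1+r)/2$. It follows that $E[S_n]-E[S]=q(q+1)/(4(n+1))$. ∎

**Remark 4.2.** The rule for ties is immaterial to the theorems below. Almost surely, it can affect $S_n$ only if the $q$th smallest distance is at least $\delta$. By (A-2) in the Appendix and Markov's inequality, this has probability at most $q/(nG(\delta))$. Under Assumption 4.1(i′), the proof of Lemma B.1 also gives $1/G(\delta)\le K_P$. ∎

### 4.1 Results for fixed *q*

The first theorem identifies the limit of the count. The second gives the limiting rejection probabilities of the test.

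**Theorem 4.1.** *Suppose Assumptions 4.1(i) and 4.1(ii) hold and $q\ge1$ does not depend on $n$. Then $S_n\overset{d}{\to}{\rm Bi}(q,\pi_f)$ as $n\to\infty$.*

**Theorem 4.2.** *In the setting of Theorem 4.1, for every $\alpha\in(0,1)$:*

*(a) $\lim_{n\to\infty}E[\phi(S_n)]=\alpha$ under $H_0$ in (1);*

*(b) $\lim_{n\to\infty}E[\phi(S_n)]\ge\alpha$ under $H_1$ in (1).*

### 4.2 Results for large *q*

Let $\zeta\sim N(0,1)$, with distribution function $\Phi$, and let $z_{\alpha/2}\equiv\Phi^{-1}(1-\alpha/2)$. We read $N(0,0)$ as the point mass at zero.

**Theorem 4.3.** *Suppose Assumptions 4.1(i′) and 4.1(ii) hold, and that $q\to\infty$ and $q^{3/2}/n\to0$ as $n\to\infty$. Then*

$$\xi_n\equiv\sqrt q\,\Big(\frac{S_n}{q}-\pi_f\Big)\overset{d}{\to}N\big(0,\pi_f(1-\pi_f)\big). \tag{6}$$

*In addition, for every $\alpha\in(0,1)$:*

*(a) $\lim_{n\to\infty}E[\phi(S_n)]=\alpha$ under $H_0$ in (1);*

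*(b) $\lim_{n\to\infty}E[\phi(S_n)]=1$ under $H_1$ in (1);*

*(c) along a sequence of distributions $P_n$ that satisfy the assumptions uniformly and have $\sqrt q(\pi_f-\frac12)\to\Delta\ne0$,*

$$\lim_{n\to\infty}E[\phi(S_n)]=P\{|\zeta+2\Delta|>z_{\alpha/2}\}>\alpha .$$

In part (c), "uniformly" means that $C_P$, $1/\delta$ and $1/m$ stay bounded along the sequence. The proof uses only the weaker condition $K_{P_n}q^{3/2}/n\to0$.

**Remark 4.3.** Assumption 4.1 allows $\pi_f\in\{0,1\}$. The Berry–Esseen step in BC uses $\pi_f\in(0,1)$, whereas (5) makes no such distinction. Total variation cannot replace (5) at these endpoints. Take $f_Z(z)=|z|$ on $(-1,0)$ and $f_Z(z)=1-z$ on $(0,1)$, so that $\pi_f=1$ and $S=q$. For $r\in(0,1)$, the event $S_n=q$ requires either no observation in $(-r,0)$ or more than $q$ observations in $(-r,r)$. Hence

$$P\{S_n=q\}\le e^{-nr^2/2}+nr/q .$$

With $q=\lceil n^{3/5}\rceil$ and $r=n^{-9/20}$, this bound tends to zero. The total variation distance between the laws of $S_n$ and $S$ therefore tends to one, although $q^{3/2}/n\to0$. ∎

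**Remark 4.4.** BC do not specify how the constants in Assumption 4.1 may vary in part (c), but some restriction is necessary. For large $n$, let $P_n$ have density $\frac12+\Delta/\sqrt q$ on $(0,n^{-2})$, density $\frac12-\Delta/\sqrt q$ on $(-n^{-2},0)$, and density $\frac12$ on the rest of $(-1,1)$. Each $P_n$ satisfies Assumption 4.1 with $\delta=n^{-2}$, and $\sqrt q(\pi_f-\frac12)=\Delta$. Yet a sample from $P_n$ can be made to coincide with a uniform sample on $(-1,1)$ with probability at least $1-1/n$, so $E[\phi(S_n)]\to\alpha$. ∎

## 5 Concluding remarks

The fixed-$q$ and large-$q$ theories of the approximate sign test both follow from inequality (5), applied on the scales $1$ and $\sqrt q$, respectively. The fixed-$q$ results use no limit theorem, and the large-$q$ results use only the central limit theorem for independent coin tosses. The proof of (5) in fact bounds the expected number of individual signs that are altered. For fixed $q$, it therefore also shows that the treatment indicators of the $q$ nearest observations converge jointly to independent Bernoulli$(\pi_f)$ variables.

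## Appendix A. Proof of the main results

### A.1 Proof of Proposition 4.1

By Lemma B.1, for $(\epsilon,K)$ as in either part of the proposition,

$$|\eta(r)-\pi_f|\le\epsilon+KG(r)\quad\text{for all }r>0. \tag{A-1}$$

Let $R_0,R_1,\dots,R_n$ be copies of $|Z|$ and let $U_1,\dots,U_n$ be uniform on $(0,1)$, all independent. The $R_i$ are almost surely positive. For $1\le i\le n$, set $Z_i=R_i$ if $U_i\le\eta(R_i)$, and $Z_i=-R_i$ otherwise. By (2), this is an i.i.d. sample from $P$. We compare

$$S_n=\sum_{i\in J}I\{U_i\le\eta(R_i)\}\quad\text{with}\quad S\equiv\sum_{i\in J}I\{U_i\le\pi_f\}.$$

The set $J$ is a function of $R_1,\dots,R_n$ and so is independent of $(U_1,\dots,U_n)$. Hence $S\sim{\rm Bi}(q,\pi_f)$. Given $R_1,\dots,R_n$, the terms with index $i$ in the two sums differ with probability $|\eta(R_i)-\pi_f|$. Writing $R_{(1)}\le\dots\le R_{(n)}$ for the ordered values of $R_1,\dots,R_n$, we obtain from (A-1) that

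$$E|S_n-S|\le\epsilon q+K\sum_{j=1}^qE[G(R_{(j)})].$$

Inequality (5) follows once we show that

$$E[G(R_{(j)})]=P\{R_0<R_{(j)}\}\le\frac{j}{n+1}. \tag{A-2}$$

The equality holds because $R_0$ is independent of $R_{(j)}$. For the inequality, call an index $i\in\{0,\dots,n\}$ *low* if at most $j$ of the variables $R_0,\dots,R_n$ are less than or equal to $R_i$. Then $R_0<R_{(j)}$ exactly when $0$ is low. There are at most $j$ low indices, as the definition shows when applied to a low index with the largest $R_i$. By symmetry, all $n+1$ indices are equally likely to be low, so each is low with probability at most $j/(n+1)$. ∎

### A.2 Proof of Theorem 4.1

Since $S_n$ and $S$ are integers, Proposition 4.1(a) gives

$$\limsup_{n\to\infty}P\{S_n\ne S\}\le\limsup_{n\to\infty}E|S_n-S|\le\epsilon q$$

for every $\epsilon>0$. Thus $P\{S_n\ne S\}\to0$, and $S\sim{\rm Bi}(q,\pi_f)$ for every $n$. ∎

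### A.3 Proof of Theorem 4.2

Let $\beta(\pi)$ be the mean of $\phi$ under ${\rm Bi}(q,\pi)$. Since $P\{S_n\ne S\}\to0$, we have $E[\phi(S_n)]\to\beta(\pi_f)$. Part (a) follows because $\beta(\frac12)=\alpha$ by (4).

Part (b) is the classical unbiasedness of the sign test, which we verify by Chebyshev's association argument. Let $\pi\in(0,1)$. Since $\phi(s)=\phi(q-s)$, we have $\beta(\pi)=\frac12[\beta(\pi)+\beta(1-\pi)]=E[\phi(B)L(B)]$, where

$$L(s)\equiv2^{q-1}\big[\pi^s(1-\pi)^{q-s}+\pi^{q-s}(1-\pi)^s\big]=\big(4\pi(1-\pi)\big)^{q/2}\cosh\Big(\big(s-\tfrac q2\big)\log\frac{\pi}{1-\pi}\Big).$$

Here $E[L(B)]=1$, and both $\phi(s)$ and $L(s)$ are non-decreasing functions of $|s-q/2|$. For an independent copy $B'$ of $B$, it follows that

$$0\le E\big[(\phi(B)-\phi(B'))(L(B)-L(B'))\big]=2\big(\beta(\pi)-\alpha\big).$$

As $\beta$ is a polynomial, the inequality $\beta(\pi)\ge\alpha$ extends to $\pi\in\{0,1\}$. ∎

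### A.4 Proof of Theorem 4.3

We treat a fixed $P$ and the sequence in part (c) together. By Proposition 4.1(b),

$$E\Big|\xi_n-\frac{S-q\pi_f}{\sqrt q}\Big|=\frac{E|S_n-S|}{\sqrt q}\le K_P\frac{q^{3/2}}{n}\to0 .$$

The variable $(S-q\pi_f)/\sqrt q$ is distributed as a sum of $q$ independent centered terms, each bounded by $q^{-1/2}$, with total variance $\pi_f(1-\pi_f)$. It vanishes if $\pi_f\in\{0,1\}$, and otherwise the Lindeberg central limit theorem applies. This proves (6) for fixed $P$. It also gives $\xi_n\overset{d}{\to}\zeta/2$ in part (c), where $\pi_f\to\frac12$.

By (3), $-c_q$ is an $\alpha/2$-quantile of $(B-q/2)/\sqrt q$. This variable converges in distribution to $\zeta/2$, whose distribution function is continuous and strictly increasing. Hence $c_q\to z_{\alpha/2}/2$. We also have

$$T_q(S_n)=\big|\xi_n+\sqrt q(\pi_f-\tfrac12)\big|\quad\text{and}\quad P\{T_q(S_n)>c_q\}\le E[\phi(S_n)]\le P\{T_q(S_n)\ge c_q\}.$$

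Under a fixed alternative, $T_q(S_n)\to\infty$ in probability, which proves (b). In parts (a) and (c), $T_q(S_n)\overset{d}{\to}|\zeta/2+\Delta|$, with $\Delta=0$ in (a). This limit has no atoms, so

$$E[\phi(S_n)]\to P\{|\zeta+2\Delta|>z_{\alpha/2}\}.$$

The right-hand side is even in $\Delta$ and equals $\alpha$ at $\Delta=0$. For $\Delta>0$, its derivative is $2[\Phi'(z_{\alpha/2}-2\Delta)-\Phi'(z_{\alpha/2}+2\Delta)]>0$. This proves (a) and (c). ∎

## Appendix B. Auxiliary result

**Lemma B.1.** *Suppose Assumptions 4.1(i) and 4.1(ii) hold.*

*(a) For every $\epsilon>0$ there is $K<\infty$ such that (A-1) holds.*

*(b) Under Assumption 4.1(i′), (A-1) holds with $\epsilon=0$ and $K=K_P$.*

*Proof.* For (a), note that $h(r)\to m>0$ and $\eta(r)\to\pi_f$ as $r\downarrow0$. Choose $\rho\in(0,\delta)$ such that $h>0$ and $|\eta-\pi_f|\le\epsilon$ on $(0,\rho)$. Then $G(\rho)>0$, and for $r\ge\rho$ we have $|\eta(r)-\pi_f|\le1\le G(r)/G(\rho)$. So $K=1/G(\rho)$ works.

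For (b), let $\rho\equiv\min\{\delta,m/(4C_P)\}$, so that $K_P=2/(m\rho)$. On $(0,\rho)$ we have $h(r)\ge m-2C_Pr\ge m/2$. Integrating gives

$$K_PG(r)\ge\min\{r/\rho,1\}\quad\text{for all }r>0.$$

This settles the case $r\ge\rho$. For $r<\rho$, the identity $(1-\pi_f)f^+=\pi_ff^-$ yields

$$|\eta(r)-\pi_f|=\frac{\big|(1-\pi_f)(f_Z(r)-f^+)-\pi_f(f_Z(-r)-f^-)\big|}{h(r)}\le\frac{2C_Pr}{m}\le\frac r\rho\le K_PG(r).\qquad∎$$
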